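\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Nna}{N^{\mathrm{na}}}
\newcommand{\Nad}{N^{\mathrm{ad}}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Replacing adaptivity in Pauli shadow tomography\\ takes $\Theta(n/\epsilon^2)$ copies at a time}
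\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive measurements on two copies at a time can estimate all Pauli expectation values of an $n$-qubit state to error $\epsilon$ from $O(n/\epsilon^4)$ copies. Chen, Gong, and Zhang showed that nonadaptive two-copy measurements need $\Omega(2^{n/2})$ copies. This leaves open the true size of the gap, and how many copies must be measured jointly to close it.

We resolve both questions. For $\epsilon\le1/4$, the nonadaptive two-copy sample complexity is $\Theta(n2^n/\epsilon^2)$, a rate that single-copy measurements already achieve. Moreover, unless $\epsilon$ is exponentially small, nonadaptive protocols need $2^{\Omega(n)}$ copies even if they measure $cn/\epsilon^2$ copies at a time, for a constant $c>0$. This threshold is optimal up to the value of $c$. Throughout the same range the adaptive sample complexity is $\Theta(n/\epsilon^4)$, so adaptive protocols gain only a constant factor from measuring more than two copies at a time.
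\end{abstract}

\section{Introduction}

A protocol for learning a quantum state can coordinate its measurements in two ways. It can measure several copies jointly, which takes quantum memory, and it can choose later measurements based on earlier outcomes, which takes only classical feedback. With unlimited memory, feedback is redundant, because an entire adaptive protocol is a single joint measurement.

With limited memory it is not redundant. Chen, Gong, and Zhang~\cite{CGZ} proved that for two-copy measurements, adaptivity can save exponentially many samples. It is natural to ask how the two resources compare quantitatively:
\begin{center}
{\em How many samples does adaptivity save, and how many copies\\ must be measured jointly to do without it?}
\end{center}
We answer this for the task studied in~\cite{CGZ}. Let $\cP_n=\{I,X,Y,Z\}^{\otimes n}$.

\begin{problem}[Pauli shadow tomography]\label{prob:main}
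From copies of an unknown $n$-qubit state $\sigma$, output numbers $\{\hat\mu_P\}_{P\in\cP_n}$ such that, with probability at least $2/3$, $|\hat\mu_P-\tr(P\sigma)|\le\epsilon$ for every $P$.
\end{problem}

\noindent A \emph{$k$-copy protocol} performs a sequence of arbitrary measurements, each on at most $k$ fresh copies, and keeps only classical information between them. It is \emph{nonadaptive} if the sequence is chosen, possibly at random, before any outcome is seen. We write $\Nad_k(n,\epsilon)$ and $\Nna_k(n,\epsilon)$ for the least number of copies with which adaptive and nonadaptive $k$-copy protocols solve Problem~\ref{prob:main}.

Single-copy protocols need $\Omega(2^n/\epsilon^2)$ copies~\cite{CCHL}. With two copies at a time, Bell sampling finds all the magnitudes $|\tr(P\sigma)|$~\cite{HKP}, and an adaptively chosen measurement then finds the signs~\cite{CGY,KGKB}. This gives $\Nad_2=O(n/\epsilon^4)$~\cite[Theorem~6]{CGY}. The main theorem of~\cite{CGZ} is that $\Nna_2=\Omega(2^{n/2})$ for any error less than $1$. To our knowledge, this has remained the best bound at constant accuracy.

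Later work has found separations for other tasks. Goldar et al.~\cite{Goldar1,Goldar2} give exponential separations for single-copy measurements of structured states. Li~\cite{Li} gives a list of $n^2$ Pauli strings for which two-copy protocols need $\Theta(\log n)$ copies with adaptivity and $\Omega(n)$ without it. For adaptive protocols, Chen, Gong, and Ye~\cite[Theorem~5]{CGY} show that $\Nad_k=\Omega(\min\{2^n/(k\epsilon^2),1/(k^3\epsilon^4)\})$ when $k<1/\epsilon$, and Li~\cite{Li} shows that some lists of $M$ Pauli strings need $\Omega(\epsilon^{-4}\log M)$ copies when $k=2$. For certain non-Pauli observables, large $k$ is necessary even with adaptivity~\cite{NTGK,Li}.

Our first result determines the two-copy rate.

\begin{theorem}\label{thm:two}
For $n\ge2$ and $0<\epsilon\le1/4$,
\[
\Nna_2(n,\epsilon)=\Theta(n2^n/\epsilon^2),
\]
and this rate is attained by nonadaptive single-copy measurements. Moreover, every nonadaptive two-copy protocol that guarantees error less than $1$ uses $\Omega(2^n)$ copies.
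\end{theorem}

\noindent Thus, although Bell sampling reveals which expectation values are large, a nonadaptive protocol cannot use this knowledge even to save the factor $n$ that comes from a union bound. Our second result extends the separation to much larger measurements.

\begin{theorem}\label{thm:many}
\leavevmode
\begin{enumerate}
\item[(a)] For all $n,k\ge1$ and $0<\epsilon\le1/2$,
\[
\Nna_k(n,\epsilon)\ge\frac{2^n\,e^{-3k\epsilon}}{18\,k\epsilon^2}.
\]
In particular, $2^{n-o(n)}$ copies are necessary whenever $k=o(n/\epsilon)$.
\item[(b)] There is an absolute constant $c>0$ such that for all sufficiently large $n$, all $2^{-cn}\le\epsilon\le1/6$, and all $2\le k\le cn/\epsilon^2$,
\[
\Nna_k(n,\epsilon)\ge\tfrac13\,2^{n/70},
\qquad\text{whereas}\qquad
\Nad_k(n,\epsilon)=\Theta(n/\epsilon^4).
\]
\end{enumerate}
\end{theorem}

\noindent The range of $k$ in (b) is optimal. Jeronimo, Huang, and Liu~\cite[Section~5.4]{JHL} show that for any $M$ observables with spectrum in $[0,1]$, there is a measurement on $O(\epsilon^{-2}\log M)$ copies whose outcome lies in $[0,1]^M$ and, for every state, estimates each expectation value with bias at most $\epsilon$. Averaging independent repetitions of it, as they do, solves Problem~\ref{prob:main} nonadaptively with $k=O(n/\epsilon^2)$ and $O(n^2/\epsilon^4)$ copies in total. Combining this with (b) and the results above gives the following.

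\begin{corollary}\label{cor:threshold}
Let $1/\mathrm{poly}(n)\le\epsilon\le1/6$. The least $k$ for which $k$-copy protocols solve Problem~\ref{prob:main} with $\mathrm{poly}(n)$ copies is $2$ with adaptivity and $\Theta(n/\epsilon^2)$ without it.
\end{corollary}

All the upper bounds in these statements were known, and our contribution is the lower bounds. The factor $n$ in Theorem~\ref{thm:two} comes from a new hard instance, a noisy stabilizer state with one sign reversed. The other bounds use the standard states $(I\pm aP)/2^n$~\cite{HKP,CCHL,CGZ} with $a=\Theta(\epsilon)$. As in~\cite{CGY}, we expand their tensor powers by degree in $P$. Bounding each term separately costs a factor $e^{O(k\epsilon)}$, which suffices for Theorem~\ref{thm:many}(a) but gives nothing once $k\gg n/\epsilon$.

Two further ingredients take us to $n/\epsilon^2$. First, on the terms of low even degree, no measurement does much better than Bell sampling on disjoint pairs. We reduce this to an intersection theorem for set systems. Second, an entanglement swapping argument bounds all the terms of high degree by terms of low even degree.

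\section{Proof of the main results}

\subsection{Preliminaries}

Let $d=2^n$ and $\cP_n^*=\cP_n\setminus\{I\}$. Unless stated otherwise, $\E_P$ is the uniform average over $\cP_n^*$. We write $\tau$ for the trace normalized so that $\tau(I)=1$, and $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector.

Let $\cM=\{F_s\}$ be a POVM on $k$ copies. We use discrete outcomes and discard zero elements; for continuous outcomes, sums become integrals. Let $\E_s$ denote the average in which $s$ has probability $\tau(F_s)$, as it does for the maximally mixed state. For Hermitian $A$, define
\[
\av{A}_s=\frac{\tr(F_sA)}{\tr(F_s)},\qquad
\|A\|_{\cM}=\bigl(\E_s\av{A}_s^2\bigr)^{1/2}.
\]
Then $\av{\cdot}_s$ is the expectation in a quantum state, $\|\cdot\|_\cM$ is a seminorm, and
\begin{equation}\label{eq:complete}
\E_s\av{A}_s=\tau(A).
\end{equation}

For $S\subseteq[k]$, let $P_S$ act as $P$ on the copies in $S$ and as the identity on the others. Put $e_j(P)=\sum_{|S|=j}P_S$. For $P\in\cP_n^*$ and $0<a\le1$, let $\sigma_P^\pm=(I\pm aP)/d$, and let $p_P^\pm$ be the outcome distribution of $\cM$ on $k$ copies of this state. Then
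\begin{equation}\label{eq:expand}
\frac{p_P^\pm(s)}{\tau(F_s)}=\av{(I\pm aP)^{\otimes k}}_s=\sum_{j=0}^k(\pm a)^j\av{e_j(P)}_s.
\end{equation}
The operators $P_S$ behave differently according to the parity of $|S|$. This is familiar from the study of tensor powers of the Clifford group~\cite{GNW}, and we record the two facts that we need.

\begin{lemma}\label{lem:odd}
If $|S|$ is odd, then $\E_P\av{P_S}^2\le1/(d+1)$ in every state.
\end{lemma}

\begin{proof}
For odd $j$, the involutions $X^{\otimes j}$ and $Z^{\otimes j}$ anticommute, so some unitary takes them to $X\otimes I$ and $Z\otimes I$. Applying it at each of the $n$ qubit positions takes every $P_S$ to $\pm P\otimes I$. If $\rho$ is the resulting state of the first $n$-qubit factor, then $\sum_{P\ne I}\av{P_S}^2=d\tr(\rho^2)-1\le d-1$.
\end{proof}

Now let $S$ be nonempty and of even size. Identify $P=i^{x\cdot z}X^xZ^z$ with its label $v=(x,z)\in\F_2^{2n}$, and let $V_S(v)$ act as $X^xZ^z$ on each copy in $S$. Then $P_S=\pm V_S(v)$, with a sign that depends only on $P$ and $|S|$. Since $|S|$ is even, $V_S(v)V_S(v')=V_S(v+v')$. Therefore
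\begin{equation}\label{eq:bell}
V_S(v)=\sum_{q\in\F_2^{2n}}(-1)^{q\cdot v}\,\Phi_S^q,
\qquad\text{where}\qquad
\Phi_S^q=\frac1{d^2}\sum_v(-1)^{q\cdot v}\,V_S(v),
\end{equation}
and $\{\Phi_S^q\}_q$ is a projective measurement. For $|S|=2$ it is the Bell measurement.

\begin{lemma}\label{lem:bell}
Let $S\ne T$ have the same even size. For all $q,q'$ we have $\tau(\Phi_S^q\Phi_T^{q'})=d^{-4}$. If $|S\cap T|$ is even, then $\Phi_S^q$ and $\Phi_T^{q'}$ commute. If it is odd, then $\|\Phi_S^q\Phi_T^{q'}\|=1/d$.
\end{lemma}

\begin{proof}
Both $S\setminus T$ and $T\setminus S$ are nonempty, so $\tau(V_S(v)V_T(v'))=0$ unless $v=v'=0$. This gives the trace. If $|S\cap T|$ is even, every $V_S(v)$ commutes with every $V_T(v')$. If it is odd and $v'\ne0$, then $V_T(v')$ anticommutes with some $V_S(v)$, so $\Phi_S^qV_T(v')\Phi_S^q=0$. Hence $\Phi_S^q\Phi_T^{q'}\Phi_S^q=d^{-2}\Phi_S^q$.
\end{proof}

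Throughout, the \emph{transcript} of a protocol consists of its random seed and its measurement outcomes. For a nonadaptive protocol on a fixed state, the outcomes are independent given the seed.

\subsection{Proof of the tight two-copy bound}

We prove the first assertion of Theorem~\ref{thm:two}. The upper bound is standard. The set $\cP_n^*$ can be partitioned into $d+1$ commuting classes~\cite{BBRV}. By Hoeffding's inequality and a union bound, it suffices to measure each class on $O(n/\epsilon^2)$ copies.

For the lower bound, set $a=4\epsilon/3\le1/3$. Choose a uniformly random maximal commuting set $L\subset\cP_n$, which has $d$ elements. Given $L$, independently choose a uniformly random $P\in L\setminus\{I\}$ and a uniformly random one of the $d$ joint eigenstates $\phi$ of $L$. Write $\phi=d^{-1}\sum_{Q\in L}b_QQ$ with $b_Q=\pm1$, and define
\[
\sigma_\phi=(1-a)\frac Id+a\phi,\qquad
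\sigma_{\phi,P}=\sigma_\phi-\frac{2ab_P}{d}P.
\]
Both are states, since $\sigma_{\phi,P}\succeq(1-3a)I/d$. We run the protocol on $\sigma_{\phi,P}$. For $Q\in L\setminus\{I\}$, the expectation of $Q$ is $ab_Q$, except that the expectation of $P$ is $-ab_P$. As $a>\epsilon$, the transcript and $\phi$ together determine $P$ with probability at least $2/3$. By Fano's inequality, the conditional mutual information satisfies
\begin{equation}\label{eq:fano}
\mathrm{I}(P;\text{transcript}\mid\phi)\ge\tfrac23\ln(d-1)-\ln2=\Omega(n).
\end{equation}

We next bound the information in one measurement. Put $W=I+a\sum_{Q\in L\setminus\{I,P\}}b_QQ$. Then $d\sigma_\phi=W+ab_PP$ and $d\sigma_{\phi,P}=W-ab_PP$, so
\[
\Delta:=d^2\bigl(\sigma_\phi^{\otimes2}-\sigma_{\phi,P}^{\otimes2}\bigr)=2ab_P\,(P\otimes W+W\otimes P).
\]
This difference contains no term $Q\otimes Q$, so it is invisible to Bell sampling.

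Fix any two-copy state. Given $L$, we have $\E_\phi[b_Qb_{Q'}]=\tau(QQ')$, so the signs are orthonormal and
\[
\E_\phi\av{P\otimes W}^2=\av{P\otimes I}^2+a^2\sum_{Q\in L\setminus\{I,P\}}\av{P\otimes Q}^2.
\]
By Clifford symmetry, $P$ is uniform on $\cP_n^*$. Likewise, given $P$, each of the $d^2/2-2$ strings $Q\notin\{I,P\}$ that commute with $P$ lies in $L$ with probability $(d-2)/(d^2/2-2)=2/(d+2)$. Every two-copy state satisfies $\sum_{P,Q}\av{P\otimes Q}^2\le d^2$. Together with Lemma~\ref{lem:odd}, this gives
\[
\E_{L,P,\phi}\av{P\otimes W}^2\le\frac1{d+1}+\frac{2a^2d^2}{(d+2)(d^2-1)}\le\frac{1+2a^2}{d}.
\]
The same holds for $W\otimes P$, so $\E\av{\Delta}^2\le16a^2(1+2a^2)/d$.

Let $p_\phi$ and $p_{\phi,P}$ be the outcome distributions of a fixed two-copy POVM on the two states. Since $d^2\sigma_\phi^{\otimes2}\succeq(1-a)^2I$,
\[
\E\,\mathrm{KL}(p_{\phi,P}\,\|\,p_\phi)\le\E\,\chi^2(p_{\phi,P}\,\|\,p_\phi)
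\le\frac{\E_s\E\av{\Delta}_s^2}{(1-a)^2}\le\frac{44a^2}{d}.
\]
A nonadaptive protocol with $N$ copies makes at most $N$ measurements, and these are independent of $(\phi,P)$. The mutual information in~\eqref{eq:fano} is at most the average KL divergence between the transcripts under $\sigma_{\phi,P}$ and $\sigma_\phi$. By additivity, this is at most $44Na^2/d$. Hence $N=\Omega(nd/\epsilon^2)$. \qed

\subsection{Proof of the lower bounds for a single sign}

We now prove Theorem~\ref{thm:many}(a) and the second assertion of Theorem~\ref{thm:two}. As in~\cite{CGZ}, we use that a protocol with error less than $a$ distinguishes $\sigma_P^+$ from $\sigma_P^-$ for every $P$. The two transcripts therefore have total variation distance at least $1/3$. Their squared Hellinger distance $h^2(p,q)=\frac12\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$ is then at least $1/18$, since $\TV^2\le2h^2$. Recall also that $h^2$ is subadditive over product distributions.

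Let $G_P^{\mathrm{odd}}$ and $G_P^{\mathrm{even}}$ be the sums of $a^je_j(P)$ over odd and even $j$, respectively. For one measurement on $k$ copies, Eq.~\eqref{eq:expand} gives, with $0/0=0$,
\begin{equation}\label{eq:hell}
h^2(p_P^+,p_P^-)\le\frac12\sum_s\frac{(p_P^+(s)-p_P^-(s))^2}{p_P^+(s)+p_P^-(s)}
=\E_s\frac{\av{G_P^{\mathrm{odd}}}_s^2}{\av{G_P^{\mathrm{even}}}_s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:many}(a)]
Take $\epsilon<a\le2/3$. The eigenvalues of $G_P^{\mathrm{even}}$ are $\frac12\prod_i(1+ax_i)+\frac12\prod_i(1-ax_i)$ for $x\in\{\pm1\}^k$. By the AM--GM inequality, they are at least $(1-a^2)^{k/2}\ge e^{-ka}$. By Lemma~\ref{lem:odd} and the triangle inequality,
\[
\bigl(\E_P\av{G_P^{\mathrm{odd}}}_s^2\bigr)^{1/2}\le\frac{(1+a)^k-1}{\sqrt d}\le\frac{kae^{ka}}{\sqrt d}.
\]
Thus $\E_Ph^2(p_P^+,p_P^-)\le k^2a^2e^{3ka}/d$. Summing over measurements on $k_t\le k$ copies with $\sum_tk_t\le N$ gives $1/18\le Nka^2e^{3ka}/d$. Now let $a$ decrease to $\epsilon$.
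\end{proof}

To cover every error less than $1$ we must take $a=1$, and then the denominator in~\eqref{eq:hell} can be arbitrarily small. For two copies, the next lemma shows that this does no harm.

\begin{lemma}\label{lem:endpoint}
Let $J_P=\frac12(P\otimes I+I\otimes P)$. Every two-copy state satisfies $\sum_{P\ne I}\av{J_P}^2/\av{J_P^2}\le25d$.
\end{lemma}

\begin{proof}
For a real vector $f=(f_P)_{P\ne I}$, let $H_f=\sum_Pf_PJ_P$ and $D_f=\sum_Pf_P^2J_P^2$. We will show that
\begin{equation}\label{eq:HD}
\|H_f\psi\|\le5\sqrt d\,\|D_f^{1/2}\psi\|\qquad\text{for every vector }\psi.
\end{equation}
This suffices. Indeed, let $\Sigma$ be the sum in the lemma and take $f_P=\av{J_P}/\av{J_P^2}$. Then $\av{H_f}=\av{D_f}=\Sigma$, so $\Sigma^2\le\av{H_f^2}\le25d\,\Sigma$.

If $f$ has at most $d$ nonzero entries, Cauchy--Schwarz gives~\eqref{eq:HD} with constant $1$ in place of $5$.

Suppose next that $\|f\|=1$ and $\max_Pf_P^2\le1/d$. The projection $J_P^2=\frac12(I+P\otimes P)$ is diagonal in the Bell basis $\{|q\rangle\}$, and $J_P=(P\otimes I)J_P^2$. For fixed $q$, the vectors $(P\otimes I)|q\rangle$ are orthonormal. Hence $\|H_f|q\rangle\|^2=\lambda_q$, where $\lambda_q$ is the eigenvalue of $D_f$ on $|q\rangle$. By~\eqref{eq:bell} and Parseval's identity,
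\[
\sum_q\bigl(\lambda_q-\tfrac12\bigr)^2=\frac{d^2}4\sum_Pf_P^4\le\frac d4.
\]
So at most $4d$ values of $q$ have $\lambda_q<1/4$. Write $\psi=\psi'+\psi''$, where $\psi'$ is the component on these Bell states. Using $\|H_f\|\le\|\sum_Pf_PP\|\le\sqrt d$, we get
\[
\|H_f\psi'\|\le\sum_{q:\,\lambda_q<1/4}|\langle q|\psi\rangle|\sqrt{\lambda_q}\le2\sqrt d\,\|D_f^{1/2}\psi\|,
\qquad
\|H_f\psi''\|\le\sqrt d\,\|\psi''\|\le2\sqrt d\,\|D_f^{1/2}\psi\|.
\]
By homogeneity, \eqref{eq:HD} holds with constant $4$ whenever $\max_Pf_P^2\le\|f\|^2/d$.

For general $f$, let $\theta$ be the $d$-th largest of the $|f_P|$, and obtain $g$ by clipping the entries of $f$ to $[-\theta,\theta]$. Then $\|g\|^2\ge d\theta^2$, so $g$ falls under the second case, while $f-g$ falls under the first. Since $D_g\preceq D_f$ and $D_{f-g}\preceq D_f$, the triangle inequality gives~\eqref{eq:HD}.
\end{proof}

For $k=2$ and $a=1$ we have $G_P^{\mathrm{odd}}=2J_P$ and $G_P^{\mathrm{even}}=2J_P^2$. By~\eqref{eq:hell} and Lemma~\ref{lem:endpoint}, each measurement satisfies $\E_Ph^2(p_P^+,p_P^-)\le50d/(d^2-1)$. Thus $\Omega(d)$ measurements are needed, which completes the proof of Theorem~\ref{thm:two}. \qed

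\subsection{Bounding the terms of even degree}

We turn to Theorem~\ref{thm:many}(b). Bell sampling on disjoint pairs measures $P_S$ whenever $S$ is a union of pairs, and so achieves $\|e_{2r}(P)\|_\cM^2=\binom{\lfloor k/2\rfloor}{r}$ for every $P\ne I$. A measurement tailored to one $P$ achieves the much larger value $\binom k{2r}$. We show that when $\binom k{2r}$ is a small power of $d$, no measurement achieves more than $9\binom kr$ for many $P$ at once.

We need a simple fact about projections that pairwise commute or are nearly orthogonal.

\begin{lemma}\label{lem:proj}
Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections, and consider a graph on $[m]$ whose independent sets have size at most $\omega$. Suppose that $\|\Pi_i\Pi_l\|\le\delta$ when $\{i,l\}$ is an edge, and that $\Pi_i$ and $\Pi_l$ commute otherwise. Then $\sum_i\Pi_i\preceq(\omega+m^3\delta)I$.
\end{lemma}

\begin{proof}
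Start from any state and measure $\Pi_1,\dots,\Pi_m$ in order, obtaining bits $y_1,\dots,y_m$. Let $\cD_i(A)=\Pi_iA\Pi_i+(I-\Pi_i)A(I-\Pi_i)$. For $i\ne l$ we have $\|\cD_i(\Pi_l)-\Pi_l\|=\|\Pi_i\Pi_l(I-\Pi_i)\|\le\delta$. Each $\cD_i$ is a contraction, so by telescoping, a composition of $t$ of these maps moves $\Pi_l$ by at most $t\delta$. Therefore
\[
\E y_l=\av{\cD_1\cdots\cD_{l-1}(\Pi_l)}\ge\av{\Pi_l}-m\delta,
\]
and for an edge with $i<l$,
\[
\E[y_iy_l]\le\|\Pi_i\,\cD_{i+1}\cdots\cD_{l-1}(\Pi_l)\,\Pi_i\|\le m\delta.
\]
Deleting one endpoint of each edge inside $\{i:y_i=1\}$ leaves an independent set, so $\sum_iy_i\le\omega+\sum_{\text{edges}}y_iy_l$. Taking expectations gives $\sum_i\av{\Pi_i}\le\omega+\binom m2m\delta+m^2\delta\le\omega+m^3\delta$.
\end{proof}

We also use the theorem of Ray-Chaudhuri and Wilson~\cite{RW}: if the members of a family of subsets of $[k]$ all have the same size, and the intersections of distinct members have sizes in a fixed set of $r$ smaller values, then the family has at most $\binom kr$ members.

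\begin{lemma}\label{lem:even}
Let $\cS$ be a family of $m\ge1$ subsets of $[k]$, each of size $2r\ge2$. Let $\cB\subseteq\cP_n$ satisfy $|\cB|\ge m^5d$. For every POVM $\cM$ on $k$ copies,
\[
\E_{P\in\cB}\Bigl\|\sum_{S\in\cS}P_S\Bigr\|_\cM^2\le9\binom kr.
\]
\end{lemma}

\begin{proof}
All the sets have the same size, so we may replace $P_S$ by $V_S(v)$ and regard $\cB$ as a subset of $\F_2^{2n}$. Put $\kappa=d^2/|\cB|$ and $K_q=\sum_{S\in\cS}\Phi_S^q$. Then $\sum_qK_q=mI$ and $\sum_SV_S(v)=\sum_q(-1)^{q\cdot v}K_q$.

Fix an outcome $s$. Call $q$ \emph{heavy} if $\av{K_q}_s>1/(\kappa m)$. The set $\cH$ of heavy values, which depends on $s$, has size at most $\kappa m^2\le d/m^3$. For the remaining values, we enlarge the average from $\cB$ to $\F_2^{2n}$ and apply Parseval's identity:
\begin{equation}\label{eq:light}
\E_{v\in\cB}\Bigl(\sum_{q\notin\cH}(-1)^{q\cdot v}\av{K_q}_s\Bigr)^2\le\kappa\sum_{q\notin\cH}\av{K_q}_s^2\le1.
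\end{equation}

The heavy values contribute $\av{U_v}_s$, where
\[
U_v=\sum_{q\in\cH}(-1)^{q\cdot v}K_q=\sum_{S\in\cS}V_S(v)\Pi_S,
\qquad\Pi_S=\sum_{q\in\cH}\Phi_S^q.
\]
We have $\av{U_v}_s^2\le\av{U_v^2}_s$, and $U_v^2=\sum_{S,T}V_S(v)\Pi_S\Pi_TV_T(v)$. We split this sum into three parts.

\emph{Pairs with odd intersection.} For unit vectors $\psi,\psi'$, Lemma~\ref{lem:bell} and Cauchy--Schwarz give
\[
|\langle\psi|\Pi_S\Pi_T|\psi'\rangle|\le\frac1d\sum_{q,q'\in\cH}\|\Phi_S^q\psi\|\,\|\Phi_T^{q'}\psi'\|\le\frac{|\cH|}d\le\frac1{m^3}.
\]
So these pairs together have norm at most $1$.

\emph{Pairs with $S=T$.} These sum to $\sum_S\Pi_S$. Apply Lemma~\ref{lem:proj} with $\delta=m^{-3}$, joining two sets when their intersection is odd. In an independent set, the intersection sizes lie in $\{0,2,\dots,2r-2\}$, so we may take $\omega=\binom kr$ by the Ray-Chaudhuri--Wilson theorem. These pairs contribute at most $\binom kr+1$.

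\emph{Distinct pairs with even intersection.} Let $\beta(q)=\E_{v\in\cB}(-1)^{q\cdot v}$. For such a pair, each $\Phi_S^q\Phi_T^{q'}$ is a projection, so
\[
\E_{v\in\cB}\bigl[V_S(v)\Pi_S\Pi_TV_T(v)\bigr]
=\sum_{q,q'\in\cH}\beta(q+q')\,\Phi_S^q\Phi_T^{q'}
\preceq\sum_{q,q'\in\F_2^{2n}}|\beta(q+q')|\,\Phi_S^q\Phi_T^{q'}.
\]
The last operator does not depend on $s$, so we can average it over outcomes using~\eqref{eq:complete}. By Lemma~\ref{lem:bell} and Parseval's identity, its normalized trace is
\[
\frac1{d^2}\sum_q|\beta(q)|\le\Bigl(\frac1{d^2}\sum_q\beta(q)^2\Bigr)^{1/2}=|\cB|^{-1/2}.
\]
On average over $s$, these pairs therefore contribute at most $m^2|\cB|^{-1/2}\le1$.

Altogether $\E_s\E_{v\in\cB}\av{U_v}_s^2\le\binom kr+3\le4\binom kr$. By~\eqref{eq:light} and the triangle inequality, the quantity in the lemma is at most $\bigl(2\binom kr^{1/2}+1\bigr)^2\le9\binom kr$.
\end{proof}

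\subsection{Bounding the terms of high degree}

Lemma~\ref{lem:even} applies only to families of fewer than about $d^{1/5}$ sets. When $k$ is near $n/\epsilon^2$ and $\epsilon$ is small, the degrees that matter in~\eqref{eq:expand} contain far more sets than this. We handle them by removing all but a few of the tensor factors.

For a family $A=(A_P)_{P\in\cP_n^*}$ of Hermitian operators on a common space, define
\[
\gamma(A)=\sup_{\{F_s\}}\E_P\sum_s|\tau(F_sA_P)|=\sup_{\cM}\E_P\E_s|\av{A_P}_s|,
\]
where the supremum is over POVMs. We write $A\otimes B$ for the family $(A_P\otimes B_P)_P$, and a bar for entrywise complex conjugation.

\begin{lemma}\label{lem:swap}
Any two Hermitian families satisfy $\gamma(A\otimes B)^2\le\gamma(A\otimes\overline A)\cdot\E_P\tau(B_P^2)$.
\end{lemma}

\begin{proof}
Let $\{F_s\}$ be a POVM on the two registers. Let $C_{P,s}=\tau_1\bigl(F_s(A_P\otimes I)\bigr)$, where $\tau_1$ is the normalized partial trace over the first register. This operator is Hermitian, and $\tau(F_s(A_P\otimes B_P))=\tau(C_{P,s}B_P)$. Choose signs $f_{P,s}$ that make these numbers nonnegative. By Cauchy--Schwarz,
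\begin{align*}
\Bigl(\E_P\sum_s|\tau(C_{P,s}B_P)|\Bigr)^2
&=\Bigl(\E_P\,\tau\Bigl[\Bigl(\sum_sf_{P,s}C_{P,s}\Bigr)B_P\Bigr]\Bigr)^2\\
&\le\E_P\sum_{s,s'}|\tau(C_{P,s}C_{P,s'})|\cdot\E_P\tau(B_P^2).
\end{align*}
Let $|\Omega\rangle$ be the standard maximally entangled unit vector on two copies of the second register. The operators
\[
\widetilde F_{s,s'}=\langle\Omega|F_s\otimes\overline{F_{s'}}|\Omega\rangle
\]
are positive semidefinite and sum to the identity, so they form a POVM on two copies of the first register. Moreover,
\[
\tau\bigl(\widetilde F_{s,s'}(A_P\otimes\overline{A_P})\bigr)
=\langle\Omega|C_{P,s}\otimes\overline{C_{P,s'}}|\Omega\rangle=\tau(C_{P,s}C_{P,s'}).
\]
Hence $\E_P\sum_{s,s'}|\tau(C_{P,s}C_{P,s'})|\le\gamma(A\otimes\overline A)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $a$ be real, let $r\ge1$ satisfy $\binom kr^{10}d\le d^2-1$, and let $R_P=\sum_{j\ge r}a^je_j(P)$. Then
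\[
\gamma(R)\le\sqrt3\,k\,|a|^r\binom{2k}{r}^{1/4}e^{ka^2/2}.
\]
\end{lemma}

\begin{proof}
We may assume $r\le k$. Group the sets of size at least $r$ by the position $i$ of their $r$-th smallest element. This gives
\[
R_P=a^r\sum_{i=r}^kA_P^{(i)}\otimes(I+aP)^{\otimes(k-i)},
\qquad
A_P^{(i)}=\sum_{S\subseteq[i]:\ |S|=r,\ i\in S}P_S.
\]
The square of the second tensor factor has normalized trace $(1+a^2)^{k-i}\le e^{ka^2}$.

Since $\overline P=\pm P$, the operator $A_P^{(i)}\otimes\overline{A_P^{(i)}}$ equals $\pm\sum_{S\in\cS}P_S$ for a fixed family $\cS$ of at most $\binom kr^2$ subsets of $[2i]$, each of size $2r$. Lemma~\ref{lem:even} with $\cB=\cP_n^*$ and Cauchy--Schwarz give $\gamma\bigl(A^{(i)}\otimes\overline{A^{(i)}}\bigr)\le3\binom{2k}r^{1/2}$. Apply Lemma~\ref{lem:swap} to each of the at most $k$ summands and add the results.
\end{proof}

\subsection{Proof of the many-copy separation}

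The preceding lemmas combine into the following statement about one measurement. It says that the measurement reveals almost nothing about the sign, and that for most $P$ its likelihood ratio obeys the same kind of bound as $O(k)$ Bell samples.

\begin{proposition}\label{prop:one}
Let $\eta=10^{-4}$ and let $n$ be sufficiently large. Suppose that $d^{-\eta}\le a\le1/2$ and $1\le k\le\eta a^{-2}\ln d$. Every POVM $\cM$ on $k$ copies satisfies:
\begin{enumerate}
\item[(i)] $\E_P\TV(p_P^+,p_P^-)\le d^{-1/70}$.
\item[(ii)] $\|(I+aP)^{\otimes k}\|_\cM^2\le e^{44ka^4}$ for all but a fraction $2d^{-1/200}$ of the $P\in\cP_n^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
The hypotheses give $e^{ka^2}\le d^\eta$ and $k\le d^{3\eta}$. Let $r$ be the least integer with $a^r\le d^{-1/30}$. Then $1\le r\le n$ and $a^r\ge d^{-1/30-\eta}$. By the binomial theorem,
\begin{equation}\label{eq:count}
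\sum_{j\le r}\binom kj\le a^{-2r}e^{ka^2}\le d^{1/15+3\eta}\le d^{1/14},
\qquad
\binom{2k}r\le a^{-2r}d^{2\eta}.
\end{equation}
Write $(I+aP)^{\otimes k}=I+O_P+E_P+R_P$, where
\[
O_P=\sum_{j<r,\ j\text{ odd}}a^je_j(P),\qquad
E_P=\sum_{0<2i<r}a^{2i}e_{2i}(P),\qquad
R_P=\sum_{j\ge r}a^je_j(P).
\]
Lemma~\ref{lem:odd}, the triangle inequality, and~\eqref{eq:count} give
\begin{equation}\label{eq:O}
\E_P\|O_P\|_\cM^2\le d^{1/7}/d=d^{-6/7}.
\end{equation}
Since $\binom kr^{10}d\le d^{12/7}\le d^2-1$, Lemma~\ref{lem:tail} applies, and with~\eqref{eq:count} it gives
\begin{equation}\label{eq:R1}
\E_P\E_s|\av{R_P}_s|\le\sqrt3\,d^{4\eta}a^{r/2}\le\sqrt3\,d^{-1/60+4\eta}.
\end{equation}
The same bound holds for the tail obtained by replacing $a$ with $-a$. The term $I+E_P$ cancels in $p_P^+-p_P^-$, so
\[
\E_P\TV(p_P^+,p_P^-)\le d^{-3/7}+\sqrt3\,d^{-1/60+4\eta}\le d^{-1/70}
\]
for large $n$. This proves (i).

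For (ii), we first turn~\eqref{eq:R1} into a second moment bound. Bonami's inequality~\cite[Chapter~9]{OD} states that a real polynomial $g=\sum_S\hat g(S)\prod_{i\in S}x_i$ in independent uniform signs satisfies $\E g^4\le(\sum_S3^{|S|}\hat g(S)^2)^2$. Under $\tau$, the commuting observables $P_{\{1\}},\dots,P_{\{k\}}$ are such signs. By Jensen's inequality and~\eqref{eq:complete},
\[
\E_s\av{R_P}_s^4\le\tau(R_P^4)\le(1+3a^2)^{2k}\le d^{6\eta}.
\]
H\"older's inequality, in the form $\E u^2\le(\E|u|)^{2/3}(\E u^4)^{1/3}$, now gives
\begin{equation}\label{eq:R2}
\E_P\|R_P\|_\cM^2\le3^{1/3}\,d^{-1/90+14\eta/3}\le d^{-1/100}.
\end{equation}

Call $P$ \emph{regular} if
\[
\|O_P\|_\cM\le d^{-1/400},\qquad
\|R_P\|_\cM\le d^{-1/400},\qquad
\|e_{2i}(P)\|_\cM^2\le9\binom ki\quad\text{whenever }0<2i<r.
\]
For a given $i$, at most $\binom k{2i}^5d\le d^{19/14}$ strings violate the last condition, since otherwise the set of violators would contradict Lemma~\ref{lem:even}. Applying Markov's inequality to~\eqref{eq:O} and~\eqref{eq:R2}, we find that the fraction of strings that are not regular is at most
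\[
d^{-6/7+1/200}+d^{-1/200}+\frac{n\,d^{19/14}}{d^2-1}\le2d^{-1/200}.
\]

Let $P$ be regular, and put $x=e^{2ka^4}-1$. By Cauchy--Schwarz,
\[
\|E_P\|_\cM\le3\sum_{i\ge1}a^{2i}\binom ki^{1/2}
\le3\Bigl(\sum_{i\ge1}2^{-i}\Bigr)^{1/2}\Bigl(\sum_{i\ge1}(2a^4)^i\binom ki\Bigr)^{1/2}\le3\sqrt x.
\]
Also $x\ge2a^4\ge2d^{-1/200}$. The operator $O_P+E_P+R_P$ is traceless, so~\eqref{eq:complete} gives
\[
\|(I+aP)^{\otimes k}\|_\cM^2=1+\|O_P+E_P+R_P\|_\cM^2
\le1+18x+8d^{-1/200}\le1+22x\le e^{44ka^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(b)]
Take $c=10^{-6}$ and $a=3\epsilon$. Then Proposition~\ref{prop:one} applies to every measurement on at most $k$ copies. Consider a protocol that uses $N$ copies, and hence at most $N$ measurements.

Suppose first that the protocol is nonadaptive. For every $P$, its transcripts on $\sigma_P^+$ and $\sigma_P^-$ have total variation distance at least $1/3$. Total variation distance is subadditive over product distributions, so part (i) gives $1/3\le Nd^{-1/70}$.

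Now allow the protocol to be adaptive. The upper bound $O(n/\epsilon^4)$ is the two-copy protocol of~\cite{CGY}. For the lower bound we use a pruning argument in the spirit of~\cite{CCHL}. On input $\sigma_P^+$, with probability at least $2/3$, $P$ is the only nonidentity string whose estimate exceeds $\epsilon$. In that case we say that the protocol \emph{identifies} $P$. Call a measurement \emph{exceptional for $P$} if the inequality in part (ii) fails for it, with $k$ replaced by the number of copies it acts on. Let $\mathcal W_P$ be the event that the protocol identifies $P$ or selects a measurement that is exceptional for $P$.

Write $\Pr_P$ and $\Pr_0$ for probabilities on the inputs $\sigma_P^+$ and $I/d$. Then $\Pr_P[\mathcal W_P]\ge2/3$. Each transcript identifies at most one string and contains at most $N$ measurements, so part (ii) gives
\begin{equation}\label{eq:null}
\E_P\Pr\nolimits_0[\mathcal W_P]\le\frac1{d^2-1}+2Nd^{-1/200}\le3Nd^{-1/200}.
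\end{equation}

Fix $P$, and stop the protocol just before it first performs a measurement that is exceptional for $P$, if it ever does. The stopped transcript determines whether $\mathcal W_P$ occurs. Let $\Lambda_t$ be its likelihood ratio between $\Pr_P$ and $\Pr_0$ after $t$ steps, and let $N_t\le N$ be the number of copies used by then. Both are held constant once the protocol stops. By~\eqref{eq:expand}, a measurement on $k'$ copies that is not exceptional multiplies $\Lambda_t$ by a factor whose conditional second moment under $\Pr_0$ is at most $e^{44k'a^4}$. Hence $\Lambda_t^2e^{-44N_ta^4}$ is a supermartingale, and the final ratio $\Lambda$ satisfies $\E_0\Lambda^2\le e^{44Na^4}$. By Cauchy--Schwarz,
\[
\tfrac49\le\Pr\nolimits_P[\mathcal W_P]^2=\bigl(\E_0[\Lambda\,\mathbf 1_{\mathcal W_P}]\bigr)^2\le e^{44Na^4}\Pr\nolimits_0[\mathcal W_P].
\]
Averaging over $P$ and using~\eqref{eq:null}, we obtain $4/9\le3Nd^{-1/200}e^{44Na^4}$. Either $N\ge n/a^4$, or else $N\le nd^{4\eta}$, in which case
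\[
44Na^4\ge\bigl(\tfrac1{200}-4\eta\bigr)\ln d-\ln(27n/4)=\Omega(n).
\]
In both cases $N=\Omega(n/\epsilon^4)$.
\end{proof}

\section{Discussion}

We have determined the nonadaptive two-copy sample complexity of Pauli shadow tomography, and the number of copies that a nonadaptive protocol must measure jointly to be sample-efficient. At inverse polynomial accuracy, the single step of feedback in the protocols of~\cite{CGY,KGKB} lowers this number from $\Theta(n/\epsilon^2)$ to two.

Below the threshold, the exact nonadaptive rate for $k>2$ remains open. Theorem~\ref{thm:many}(a) gives the optimal exponent for $k=o(n/\epsilon)$, but between $n/\epsilon$ and $cn/\epsilon^2$ we prove only the exponent $1/70$, which we have not tried to optimize. Are $2^{n-o(n)}$ copies necessary for all $k=o(n/\epsilon^2)$? For fixed $k\ge3$, our bounds differ by a factor of $n$, since the cancellation behind Theorem~\ref{thm:two} was proved only for two copies. Can a constant number of additional copies per measurement remove this factor?

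\end{document}
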